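# Exact Learnability Threshold and Representation Structure of Local Learning Rules in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning rules for recurrent neural networks (RNNs), such as random feedback local online (RFLO) learning and truncated backpropagation through time (tBPTT), discard part of the gradient. Williams, Payeur and Lajoie (2026) proved that, in linear RNNs, RFLO changes the recurrent and input weights by matrices of rank at most the number $o$ of outputs. They suggested that this limits which tasks can be learned. We determine the limit, without assuming any alignment between student and teacher.

To each rule and each teacher with $d$ modes we attach an explicit matrix $\Gamma$. If $\operatorname{rank}\Gamma<d$, then at every width the loss converges exponentially to zero only from a null set of initializations. If $\operatorname{rank}\Gamma=d$, it does so from an open set once the width reaches $d$ plus the number of inputs. For generic teachers, the threshold is $d\le o$ for RFLO, and $d\le\tau o$ for tBPTT with window $\tau$ or RFLO with $\tau$ trace time constants.

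We also sharpen the low-rank theorem to a locally exact description of the weights that RFLO can reach. It follows that, with one output and at least two teacher modes, the RFLO flow has a positive loss floor from almost every initialization.

## 1. Introduction

Brains and neuromorphic devices must train recurrent circuits using information available at each synapse. Backpropagation through time (BPTT; Werbos, 1990) does not meet this requirement, and several approximations have been proposed in its place. These include tBPTT (Williams & Peng, 1990), RFLO (Murray, 2019) and e-prop (Bellec et al., 2020). A basic question is which tasks remain learnable after the approximation, and whether a wider network compensates for it.

Linear RNNs are a natural setting for this question. For exact gradients, there are convergence guarantees (Hardt et al., 2018) and detailed accounts of the learning dynamics (Proca et al., 2025; Vastola & Rajan, 2026). For truncated gradients, Schiller and Müller (2026) bound the gradient error and deduce approximate stationarity, which leaves open when the teacher is recovered exactly. In feedforward linear networks, random feedback can be suboptimal when the student's rank is too small (Garg & Vempala, 2022).

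The closest work is Williams, Payeur and Lajoie (2026), hereafter WPL. They analyze fixed points and local stability for *data-aligned* networks, which split into independent scalar modes. Without alignment, their Proposition 3.1 shows that RFLO perturbs the recurrent and input weights by matrices of rank at most $o$. They propose this as a possible reason why tasks with more timescales than outputs are hard. The rank bound alone cannot establish this: with one input and one output, the weights it allows typically include an exact copy of every teacher that fits in the network (Section 3.4).

We study the same student-teacher model for arbitrary stable teachers and arbitrary width. Our main findings are:

1. When the teacher has too many modes, exact solutions form a thin subset of a larger manifold of fixed points.
2. A single rank condition decides whether a rule converges exponentially to zero loss from an open set of initializations or only from a null set. For standard RFLO and one-step tBPTT, this dichotomy is complete at every width.
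3. Fixed but heterogeneous trace time constants raise the threshold exactly as a longer truncation window does.
4. RFLO also constrains the readout. This reduces the dimension allowed by WPL's proposition from $o(2n+m)$ to the optimal $o(n+m)+\binom o2$ in continuous time, for $n$ units and $m$ inputs, and yields loss floors.

Several of our tools are classical. The coordinates of Appendix B come from backward innovations (Lindquist & Picci, 2015) and all-pass factorization in $H^2$ approximation (Peeters et al., 2002). Appendix D uses the Lyapunov–Perron method and a positive-real argument from recursive identification (Ljung, 1977). Our conservation law is a recurrent counterpart of those known for feedback alignment (Baldi et al., 2018; Robertson & Koyejo, 2023).

## 2. Methods

This section defines the model, the learning rules, and the rank that governs learnability. Further notation is in Appendix A.

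### 2.1 Student-Teacher Model

The student $\theta=(A,W,B)$ is

$$h_{t+1}=Wh_t+Bx_t,\qquad y_t=Ah_t,$$

with $h_t\in\mathbb R^n$, $y_t\in\mathbb R^o$, and independent inputs $x_t\sim\mathcal N(0,I_m)$. It has $N=n^2+nm+no$ parameters.

The teacher $(A_\star,W_\star,B_\star)$ receives the same input. We take it to be stable and, without loss of generality, minimal. Its state dimension $d\ge1$ is its *number of modes*. We assume $n\ge d$, since otherwise zero loss is impossible.

Like WPL, we study learning dynamics in the limit of long sequences, so all signals are stationary processes indexed by $t\in\mathbb Z$. With $\varepsilon_t=y_t-y_t^\star$, the loss is

$$L(\theta)=\tfrac12\mathbb E|\varepsilon_0|^2=\tfrac12\sum_{t\ge0}\big|AW^tB-A_\star W_\star^tB_\star\big|^2. \tag{1}$$

The series also defines $L\in[0,\infty]$ for unstable students. A *solution* is a network with $L=0$.

### 2.2 Learning Algorithms

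Let $\psi_t=(h_t;x_t)\in\mathbb R^{n+m}$. All the rules have the form

$$\Delta A=\mathbb E[\varepsilon_0h_0^\top],\qquad [\Delta W,\Delta B]=\sum_{s\ge0}F_s^\top\,\mathbb E[\varepsilon_0\psi_{-1-s}^\top]. \tag{2}$$

For tBPTT, $F_s=AW^s$ when $s<\tau$ and $F_s=0$ otherwise. BPTT is the case $\tau=\infty$. For RFLO, $F_s=R\widehat W^s$, where $R\in\mathbb R^{o\times n}$ and the stable matrix $\widehat W$ are fixed. We call the standard choice $\widehat W=\hat wI$ *scalar RFLO*.

The small-learning-rate limit is the flow $\dot\theta=-\Delta\theta$ in learning time $u$. Its vector field is smooth on the set of stable networks.

For scalar RFLO, define the eligibility trace $\phi_t=\sum_{s\ge0}\hat w^s\psi_{t-1-s}$ and the matrix $M=[W-\hat wI,\,B]$. Both $h_t$ and $M\phi_t$ solve $v_{t+1}=\hat wv_t+M\psi_t$, so $h_t=M\phi_t$. Hence

$$\Delta M=R^\top G,\qquad \Delta A=GM^\top,\qquad G=\mathbb E[\varepsilon_0\phi_0^\top]. \tag{3}$$

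One-step tBPTT obeys (3) with $\hat w=0$ and with $A$ in place of $R$.

### 2.3 Feedback Rank and Basin

Define

$$\Gamma=\sum_{s\ge0}(R\widehat W^s)^\top A_\star W_\star^s\quad\text{(RFLO)},\qquad \Gamma=\sum_{s<\tau}(A_\star W_\star^s)^\top A_\star W_\star^s\quad\text{(tBPTT)}.$$

The *feedback rank* $r=\operatorname{rank}\Gamma\le d$ does not depend on the teacher's coordinates. We write $\mathcal O_\tau$ for the matrix that stacks $A_\star,A_\star W_\star,\dots,A_\star W_\star^{\tau-1}$.

The *basin* $\mathcal B\subset\mathbb R^N$ consists of the initializations whose trajectory stays in a compact set of stable networks and satisfies $L(\theta(u))=O(e^{-cu})$ for some $c>0$. The compact set and the constants may depend on the initialization.

## 3. Results

### 3.1 Fixed-Point Manifolds

In the data-aligned setting, WPL find that every fixed point of RFLO is optimal. This fails once the teacher has too many modes.

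**Proposition 3.1.** *Consider tBPTT with finite window $\tau$, or scalar RFLO, for which we set $\tau=1$. Suppose that $\operatorname{rank}\mathcal O_\tau=\tau o<d$. Through every stable reachable solution there passes a manifold of fixed points, within which the solutions have codimension $m(d-\tau o)$.*

Thus non-optimal fixed points lie arbitrarily close to each such solution. The proof is in Appendix C.

### 3.2 Stability and Convergence

Our main result decides when solutions attract an open set of initializations at an exponential rate.

**Theorem 3.2.** *Consider any stable teacher with $d$ modes, any width $n\ge d$, and either RFLO or tBPTT.*

*(a) If $r<d$, then $\mathcal B$ has Hausdorff dimension at most $N-m(d-r)$. In particular, it has Lebesgue measure zero.*

*(b) If $r=d$ and $n\ge d+m$, then $\mathcal B$ contains a nonempty open set.*

*(c) For scalar RFLO and one-step tBPTT, the conclusion of (b) holds whenever $r=d$, at every width $n\ge d$.*

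No genericity is required of the teacher or the feedback. The teacher may have complex or repeated eigenvalues, and its timescales may be arbitrarily long. The proof is in Appendix D, together with the following evaluation of $r$.

**Proposition 3.3.**

1. *For scalar RFLO, $r=\operatorname{rank}(R^\top A_\star)$. This equals $\min(d,o)$ for almost every teacher and $R$.*
2. *For tBPTT, $r=\operatorname{rank}\mathcal O_\tau$. This equals $\min(d,\tau o)$ for almost every teacher.*
3. *Suppose that $\widehat W$ is diagonal with $\tau$ distinct values, and that for each value the corresponding columns of $R$ span $\mathbb R^o$. Then RFLO has $r=\operatorname{rank}\mathcal O_\tau$.*
4. *If $\widehat W$ is diagonal with at least $d$ distinct values, then for every teacher, RFLO has $r=d$ for almost every $R$.*

For $n\ge d+m$, the shortest window with an open basin is therefore the teacher's *observability index*, the least $\tau$ with $\operatorname{rank}\mathcal O_\tau=d$. No increase in width compensates for a shorter window.

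### 3.3 Representation Structure of Solutions

WPL's Proposition 3.1 states that scalar RFLO satisfies $M=M_0+R^\top\Theta$ for some $\Theta\in\mathbb R^{o\times(n+m)}$. It leaves $A$ unconstrained. We show that $\Theta$ almost determines $A$.

**Theorem 3.4.** *Let $\operatorname{rank}R=o$. For arbitrary inputs, targets, sequence lengths and step sizes, every iterate of scalar RFLO satisfies*

$$M=M_0+R^\top\Theta,\qquad A=A_0+\Theta M_0^\top+\Sigma R \tag{4}$$

*for some $\Theta\in\mathbb R^{o\times(n+m)}$ and $\Sigma\in\mathbb R^{o\times o}$. In continuous time, (4) holds with*

$$\Sigma+\Sigma^\top=\Theta\Theta^\top. \tag{5}$$

*Equation (4) defines an affine space of dimension $o(n+m)+o^2$. Equations (4)–(5) define a closed manifold of dimension $o(n+m)+\binom o2$.*

*The latter dimension is optimal. If $\theta_0$ is stable and reachable, then suitable time-dependent targets steer the flow to any nearby point of this manifold.*

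In particular, the flow conserves $MM^\top-R^\top A-A^\top R$. For a data-aligned mode, in WPL's notation, this quantity is $(w-\hat w)^2+b^2-2\hat aa$. With one output, the entire readout is an explicit quadratic function of the rank-one weight change. The proof is in Appendix E.

### 3.4 Loss Floors

Theorem 3.4 gives an obstruction that does not involve the rate of convergence.

**Theorem 3.5.** *Consider scalar RFLO with $\operatorname{rank}R=o\le m$, at any width.*

*(a) Put $\gamma=o^2$ for discrete updates and $\gamma=\binom o2$ for the flow. If $m(d-o)>\gamma$, then for almost every initialization, every bounded training run has $\inf L>0$, whatever training data are used.*

*(b) If $o=1$ and $d\ge2$, then for almost every initialization there is $\ell>0$ such that $L\ge\ell$ at every stable network satisfying (4)–(5). The flow therefore has a loss floor even if its weights are unbounded.*

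The proof is in Appendix E. For one output and $R\ne0$, Theorems 3.2(c) and 3.5(b) together give a dichotomy at every width. A teacher with one mode is learned exponentially fast from an open set. For any teacher with more modes, the loss of the flow stays bounded away from zero from almost every initialization.

**Remark.** The constraint on $A$ is essential. Let $m=o=1$, write $\Theta=[Q,Q_b]$, and suppose that $(W_0,R^\top)$ is reachable. Pole placement gives a $Q$ with $\det(zI-W)=z^{n-d}\det(zI-W_\star)$. Since $(W,R^\top)$ remains reachable, so is $(W,B_0+R^\top Q_b)$ for large $Q_b$. A free readout then realizes any numerator of degree less than $n$, and hence reproduces the teacher exactly.

## 4. Discussion

The number of modes that these rules can learn exponentially fast is set by their feedback pathway. A data-aligned teacher exposes each mode at its own output and so has observability index one. This accounts for the success of one-step tBPTT in WPL's analysis.

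The criterion is also consistent with their simulations. Local rules succeed on their task with $d=o=4$ and do worse than BPTT on their task with $o=1$ and four distinct timescales. The second experiment uses Adam, which our theorems do not cover.

WPL ask whether e-prop's higher-rank solutions come from the heterogeneity or the plasticity of its time constants. Proposition 3.3 shows that fixed heterogeneity already removes the limit of $o$ modes. We have not analyzed plastic time constants.

Our results have three main limitations.

- The positive statements are local. They do not show that small random initializations lie in the basin, and they leave open the widths $d\le n<d+m$ for longer windows and non-scalar RFLO.
- Subexponential convergence is excluded only under the hypotheses of Theorem 3.5.
- The loss floor depends on the width and the initialization. A wide network may approximate well a teacher that it cannot learn exactly.

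## Appendix A. Notation

- $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.
- A matrix is *stable* if its spectral radius is less than one. A network is stable if $W$ is.
- The *reachable subspace* $S$ is spanned by the columns of $W^tB$, $t\ge0$. The network, or the pair $(W,B)$, is *reachable* if $S=\mathbb R^n$.
- The teacher is *minimal* if it is reachable and $\operatorname{rank}\mathcal O_d=d$.
- $\mathcal Z_k$ is the set of solutions, stable or not, with $\dim S=k$.
- $z$ denotes the forward time shift or its frequency variable. Positive constants $c,c'$ may change between occurrences.

## Appendix B. Solutions and Their Perturbations

**Lemma B.1.** *For $\theta\in\mathcal Z_k$ there is a surjective linear map $\Pi:S\to\mathbb R^d$ with*

$$\Pi W|_S=W_\star\Pi,\qquad \Pi B=B_\star,\qquad A|_S=A_\star\Pi. \tag{6}$$

*For $d\le k\le n$, the set $\mathcal Z_k$ lies in a smooth image of a manifold of dimension*

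$$q_k=N-ok-m(n-k+d).$$

*Moreover, $\mathcal Z_n$ is an embedded submanifold of codimension $on+dm$ and contains stable networks.*

*Proof.* Set $\Pi(\sum_tW^tBv_t)=\sum_tW_\star^tB_\star v_t$ for finite sums. If the first sum vanishes, then $L=0$ implies that every $A_\star W_\star^s$ annihilates the second, which therefore vanishes too. So $\Pi$ is well defined. It satisfies (6), and it is onto because the teacher is reachable.

The pairs $(S,\Pi)$ form a manifold of dimension $k(n-k)+dk$. Given such a pair, impose $WS\subset S$, $\operatorname{range}B\subset S$, and (6). The allowed $W$, $B$ and $A$ form affine spaces of dimensions

$$k(k-d)+n(n-k),\qquad m(k-d),\qquad o(n-k).$$

The resulting affine bundle has dimension $q_k$, and its image contains $\mathcal Z_k$.

For $k=n$, reachability selects an open subset of this bundle. On it, the identities $\Pi W^tB=W_\star^tB_\star$ for $t<n$ recover $\Pi$ as a smooth function of $(W,B)$. The map to $\theta$ is therefore an embedding.

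Finally, let $W=W_\star\oplus\operatorname{diag}(\lambda_1,\dots,\lambda_{n-d})$, with distinct $\lambda_i\in(-1,1)$ outside the spectrum of $W_\star$. Form $B$ by appending nonzero rows to $B_\star$, and put $A=[A_\star,0]$. This is a stable solution. It is reachable because no left eigenvector of $W$ annihilates $B$. ∎

**Backward innovations.** Take any stable network with $\dim S=k$. Write $h_t=\Xi g_t$, where $\Xi\in\mathbb R^{n\times k}$ has range $S$ and $g_t$ has identity covariance. Then $g_{t+1}=W_Sg_t+B_Sx_t$, where $W_S$ is stable and $[W_S,B_S]$ has orthonormal rows.

Complete these rows to an orthogonal matrix with $m$ further rows $[C,D]$, and set $\nu_t=Cg_t+Dx_t$. Inverting the orthogonal matrix gives

$$g_t=W_S^\top g_{t+1}+C^\top\nu_t,\qquad x_t=B_S^\top g_{t+1}+D^\top\nu_t. \tag{7}$$

By iteration, $(g_0,\nu_{-1},\dots,\nu_{-s})$ is an orthogonal transform of $(g_{-s},x_{-s},\dots,x_{-1})$. Hence $g_0,\nu_{-1},\nu_{-2},\dots$ are independent standard Gaussian vectors.

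If $k=n$, the vector

$$\Big(g_0,\ \sum_{s\ge0}\hat w^s\nu_{-1-s}\Big)=\big(\Xi^{-1}M\phi_0,\ [C\Xi^{-1},D]\phi_0\big) \tag{8}$$

has nonsingular covariance of size $n+m$. It is thus an invertible transform of $\phi_0$, and $\mathbb E[\phi_0\phi_0^\top]$ is positive definite.

**Lemma B.2.** *Given a perturbation $\delta\theta$ of a stable network, let $Z$ be the unique solution of*

$$Z=(WZ+\delta W\,\Xi)W_S^\top+\delta B\,B_S^\top,$$

*and put $\alpha=\delta A\,\Xi+AZ$ and $Y=(WZ+\delta W\,\Xi)C^\top+\delta B\,D^\top$. The first-order change in the output is*

$$\delta y_0=\alpha g_0+\sum_{s\ge0}AW^sY\nu_{-1-s}. \tag{9}$$

*If $k=n$, the linear map $\delta\theta\mapsto(\alpha,Y)\in\mathbb R^{o\times n}\times\mathbb R^{n\times m}$ is onto.*

*Proof.* The matrix $Z$ exists and is unique because $W$ and $W_S$ are stable. We have

$$\delta h_{t+1}=W\delta h_t+\delta W\,\Xi g_t+\delta B\,x_t.$$

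Substituting (7) shows that $v_t=\delta h_t-Zg_t$ obeys $v_{t+1}=Wv_t+Y\nu_t$. Since $\delta y_0=\alpha g_0+Av_0$, this proves (9).

For $k=n$, the choice $\delta W=Y'C\Xi^{-1}$, $\delta B=Y'D$ gives $Z=0$, $Y=Y'$ and $\alpha=\delta A\,\Xi$. Here $Y'$ and $\delta A$ are arbitrary. ∎

At a stable solution $\varepsilon=0$, so the linearized updates are obtained by replacing $\varepsilon_0$ with $\delta y_0$ in (2).

## Appendix C. Fixed-Point Manifolds

We prove Proposition 3.1. Let $\chi=(h_{-\tau};x_{-\tau};\dots;x_{-1})$ for tBPTT and $\chi=\phi_0$ for scalar RFLO. By (2) and (3), all updates vanish wherever the $o\times(n+\tau m)$ matrix $\mathbb E[\varepsilon_0\chi^\top]$ does.

At a stable reachable solution, $\chi$ is an invertible transform of $(g_0,\nu_{-1},\dots,\nu_{-\tau})$ or of (8), respectively. By (6) and (9), the derivative of $\mathbb E[\varepsilon_0\chi^\top]$ is therefore equivalent to

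$$\delta\theta\mapsto(\alpha,\ \mathcal O_\tau\Pi Y)\qquad\text{or}\qquad \delta\theta\mapsto\big(\alpha,\ A_\star(I-\hat wW_\star)^{-1}\Pi Y\big).$$

This map is onto by Lemma B.2 and the rank hypothesis. So the zero set is locally a manifold of codimension $o(n+\tau m)$. All nearby solutions are reachable, and by Lemma B.1 they have codimension $on+dm$. The difference is $m(d-\tau o)$. ∎

## Appendix D. Stability and Convergence

### D.1 Proof of Theorem 3.2(a)

**Lemma D.1.** *At a stable point of $\mathcal Z_k$, the Jacobian of the flow has rank at most $ok+m(n-k+r)$.*

*Proof.* Consider the perturbations for which $\alpha=0$, the columns of $Y$ lie in $S$, and $Y_\star=\Pi Y$ satisfies $\Gamma Y_\star=0$. They form a subspace of codimension at most $ok+m(n-k)+mr$. We show that the Jacobian vanishes on it.

For such a perturbation,

$$\delta y_0=\sum_{j\ge0}A_\star W_\star^jY_\star\nu_{-1-j}.$$

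This is uncorrelated with $h_0$, so the linearized update of $A$ is zero.

By (7), $\psi_{-1-s}$ is a linear function of $g_0,\nu_{-1},\dots,\nu_{-1-s}$. By stationarity, its coefficient on $\nu_{-1-j}$ is $K_{s-j}$, where the matrices $K_i=\mathbb E[\psi_{-1-i}\nu_{-1}^\top]$ are bounded. The linearized update of $[W,B]$ is thus the absolutely convergent sum

$$\sum_{i,j\ge0}F_{i+j}^\top A_\star W_\star^jY_\star K_i^\top.$$

For RFLO, this equals $\sum_i(\widehat W^\top)^i\,\Gamma Y_\star K_i^\top=0$. For tBPTT, $\Gamma Y_\star=0$ forces $A_\star W_\star^jY_\star=0$ for $j<\tau$, while $F_{i+j}=0$ for $j\ge\tau$. ∎

**Lemma D.2.** *Let $f$ be a smooth vector field on an open subset of $\mathbb R^N$. Let $\mathcal Z$ be a set of zeros of $f$ contained in a smooth image of a $q$-dimensional manifold, and suppose that $\operatorname{rank}Df\le\varrho$ on $\mathcal Z$. Then the initial points of trajectories converging exponentially to a point of $\mathcal Z$ form a set of Hausdorff dimension at most $q+\varrho$.*

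*Proof.* By countable unions, it suffices to treat convergence at rate at least $1/j$, for a fixed integer $j\ge1$.

Fix $p_0\in\mathcal Z$ and let $J=Df(p_0)$. Choose $\beta\in(0,1/j)$ so that no eigenvalue of $J$ has real part $-\beta$. Let $\pi_-$ and $\pi_+$ be the spectral projections for real parts below and above $-\beta$. Since $J$ is invertible on the range of $\pi_-$, we have $\operatorname{rank}\pi_-\le\varrho$.

Put $\|v\|_\beta=\sup_{u\ge0}e^{\beta u}|v(u)|$. Consider trajectories $p+v(u)$ with

$$p\in\mathcal Z,\qquad |p-p_0|<\delta,\qquad \|v\|_\beta\le\delta. \tag{10}$$

They satisfy $\dot v=Jv+\omega(p,v)$, where $\omega(p,v)=f(p+v)-f(p)-Jv$. In this range,

$$|\omega(p,v)-\omega(p',v')|\le c\delta|v-v'|+c|v'|\,|p-p'|.$$

Variation of constants and the bound on $\|v\|_\beta$ give

$$v(u)=e^{Ju}\pi_-v(0)+\int_0^ue^{J(u-s)}\pi_-\omega(p,v(s))\,ds-\int_u^\infty e^{J(u-s)}\pi_+\omega(p,v(s))\,ds.$$

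Both integral operators are bounded for $\|\cdot\|_\beta$. Two trajectories satisfying (10) therefore obey

$$\|v-v'\|_\beta\le c\big(|\pi_-(v(0)-v'(0))|+\delta\|v-v'\|_\beta+\delta|p-p'|\big).$$

For small $\delta$, it follows that $p+v(0)$ is a Lipschitz function of $(p,\pi_-v(0))$. These initial points have dimension at most $q+\varrho$.

Countably many of the balls $|p-p_0|<\delta$ cover $\mathcal Z$. Because $\beta<1/j$, each trajectory under consideration satisfies (10) for one of these balls after an integer time shift. Fixed-time flow maps are diffeomorphisms onto their images, so they preserve Hausdorff dimension. ∎

On a compact set of stable networks, (2) and the Cauchy–Schwarz inequality give $|\dot\theta|\le c\sqrt L$. Every trajectory starting in $\mathcal B$ thus converges exponentially to a stable point of some $\mathcal Z_k$. By Lemmas B.1, D.1 and D.2, the corresponding initializations have dimension at most

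$$q_k+ok+m(n-k+r)=N-m(d-r).$$

Taking the union over $k$ proves (a). ∎

### D.2 Reduction to a Linear System

For parts (b) and (c), it suffices to find a stable point of $\mathcal Z_n$ at which the Jacobian has $on+dm$ eigenvalues with negative real part.

To see this, take local coordinates $(p,v)$ centered at that point, with $\mathcal Z_n=\{v=0\}$. Then

$$\dot p=O(|v|),\qquad \dot v=J_\perp v+O\big((|p|+|v|)|v|\big).$$

Since $v$ has dimension $on+dm$, all eigenvalues of $J_\perp$ have negative real part. A quadratic Lyapunov function shows that $v$ decays exponentially while $(p,v)$ remains small. During that time $p$ moves by $O(|v(0)|)$. Trajectories starting sufficiently close therefore remain close forever, and their initial points belong to $\mathcal B$.

We find such a point by a change of basis. Fix a stable *reference* solution $(A,W,B)\in\mathcal Z_n$. For invertible $\Phi$, consider the solution $(A\Phi^{-1},\Phi W\Phi^{-1},\Phi B)$, and write its perturbations as $(\delta A\,\Phi^{-1},\Phi\,\delta W\,\Phi^{-1},\Phi\,\delta B)$. Put

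$$P=\Phi^\top\Phi,\qquad \mathcal P=\operatorname{diag}(P,I_m),\qquad V=\Pi[\delta W,\delta B].$$

Below, $\Pi$, $M$, $h$, $\psi$ and $\phi$ belong to the reference solution. By (2) and (6), the linearized flow induces the closed system

$$\begin{aligned}
\delta y&=\delta A\,h+A_\star(zI-W_\star)^{-1}V\psi,\\
\dot{\delta A}&=-\mathbb E[\delta y_0h_0^\top]P,\\
\dot V&=-\sum_{s\ge0}H_s\,\mathbb E[\delta y_0\psi_{-1-s}^\top]\,\mathcal P.
\end{aligned} \tag{11}$$

Here $H_s=\Pi\Phi^{-1}(R\widehat W^s)^\top$ for RFLO, and $H_s=\mathbf 1_{s<\tau}\,\Pi P^{-1}\Pi^\top(A_\star W_\star^s)^\top$ for tBPTT.

The eigenvalues of any quotient or invariant subspace of (11) are eigenvalues of the Jacobian, with at least the same multiplicities. So it suffices to exhibit one of dimension $on+dm$ on which all trajectories decay.

Both constructions use a scale $\sigma>0$. We set $\mu=\sigma^{-1}$ for RFLO and $\mu=\sigma^{-2}$ for tBPTT.

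### D.3 Proof of Theorem 3.2(b)

The idea is to let $m$ spare units carry the backward innovation at large amplitude.

**Reference solution.** Choose teacher coordinates in which the teacher's state has identity covariance. By Lemma B.1, there is a stable reachable solution of width $n-m$. Normalize its state $h'$ to have identity covariance, and let $\nu'$ be its backward innovation. Append $m$ units $h''_{t+1}=\nu'_t$, with zero outgoing recurrent and readout weights.

The resulting solution is stable. Its state $h=(h';h'')$ has identity covariance, so it is reachable and we may take $\Xi=I$. Since $\Pi h$ is the teacher's state, $\Pi\Pi^\top=I$.

With $C=[0,I_m]$, we have $WC^\top=0$ and $\Pi C^\top=0$. The rows $[C,0]$ therefore complete $[W,B]$ to an orthogonal matrix, and the backward innovation of the enlarged network is $\nu_t=Ch_t$.

Put $Y_\star=\Pi Y$. Applying $\Pi$ to the equations for $Z$ and $Y$ in Lemma B.2 shows that $(\alpha,Y_\star)$ is a linear function of $(\delta A,V)$. This function does not depend on $\Phi$, and it sends

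$$(\delta A,\ [Y'C,0])\ \longmapsto\ (\delta A,\ Y'),\qquad Y'\in\mathbb R^{d\times m}. \tag{12}$$

It is thus onto. By (9), $\delta y$ depends only on $(\alpha,Y_\star)$, so this pair defines a quotient of (11) of dimension $on+dm$. Equation (9) also gives

$$\mathbb E[\delta y_0h_0^\top]=\alpha,\qquad \mathbb E[\delta y_0h_{-1-s}^\top]C^\top=A_\star W_\star^sY_\star. \tag{13}$$

**Change of basis.** Let

$$\Phi=\sigma\,\Omega\,\operatorname{diag}\big(I_{n-m},\ \sqrt{1+1/\mu}\,I_m\big),$$

where $\Omega$ is orthogonal. For tBPTT, take $\Omega=I$. For RFLO, choose $\Omega$ with $\Omega\Pi^\top=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. This is possible because $r=d$, so $\Pi^\top$ and the right side both have orthonormal columns.

Then $P=\sigma^2(I+\mu^{-1}C^\top C)$ and $H_s=\mu\bar H_s$, where the sequence $\bar H_s$ is summable and independent of $\sigma$. The matrix

$$\Lambda=\sum_s\bar H_sA_\star W_\star^s$$

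equals $(\Gamma^\top\Gamma)^{1/2}$ for RFLO and $\Gamma$ for tBPTT. In both cases it is symmetric positive definite.

**Decay.** For $\sigma\ge1$, substituting (13) into (11) gives

$$\sigma^{-2}\dot{\delta A}=-\alpha(I+\mu^{-1}C^\top C),\qquad \sigma^{-2}\dot V=-[\Lambda Y_\star C,0]+O\big(\mu(|\alpha|+|Y_\star|)\big),$$

with a constant independent of $\sigma$. By (12),

$$\sigma^{-2}(\dot\alpha,\dot Y_\star)=-\big(\alpha(I+\mu^{-1}C^\top C),\ \Lambda Y_\star\big)+O\big(\mu(|\alpha|+|Y_\star|)\big).$$

Consequently,

$$\frac{1}{2\sigma^2}\frac{d}{du}\big(|\alpha|^2+|Y_\star|^2\big)\le-\big(\min\{1,\lambda_{\min}(\Lambda)\}-c\mu\big)\big(|\alpha|^2+|Y_\star|^2\big).$$

For large $\sigma$, $\mu$ is small and the quotient decays exponentially. Section D.2 completes the proof. ∎

### D.4 Proof of Theorem 3.2(c)

Set $\hat w=0$ for one-step tBPTT. The hypothesis $r=d$ says that $R^\top A_\star$ (for RFLO) or $A_\star$ (for tBPTT) has rank $d$.

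**A positive-real filter.** The matrix $W'=(W_\star-\hat wI)(I-\hat wW_\star)^{-1}$ is stable, because this Möbius map preserves the unit disc. Choose teacher coordinates with $\|W'\|<1$. Direct expansion gives

$$\mathcal T(z):=(z-\hat w)(zI-W_\star)^{-1}(I-\hat wW_\star)=(1-\hat w^2)(I-\zeta W')^{-1},\qquad \zeta=\frac{1-\hat wz}{z-\hat w}.$$

When $|z|=1$, also $|\zeta|=1$, so the Hermitian part of $\mathcal T(z)$ is at least $\frac14(1-\hat w^2)(1-\|W'\|)I$. By Parseval's identity, every stationary process $v$ obtained by stable filtering of the input satisfies

$$\mathbb E[v_0^\top(\mathcal Tv)_0]\ge c\,\mathbb E|v_0|^2. \tag{14}$$

**Change of basis.** Take any stable reference solution in $\mathcal Z_n$ and put $\Phi=\sigma\Phi_0$. Then $H_s=\mu\hat w^sH$, where $H\in\mathbb R^{d\times o}$ is independent of $\sigma$ and $0^0=1$. We can choose $\Phi_0$ so that

$$HA_\star=(I-\hat wW_\star)\Lambda,\qquad \Lambda\text{ symmetric positive definite}.$$

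For RFLO, $HA_\star=\Pi\Phi_0^{-1}R^\top A_\star$. Since $\Pi$ is onto and $R^\top A_\star$ is injective, this can be any invertible matrix, and we take $\Lambda=I$. For tBPTT, choose $\Phi_0$ so that $\Pi\Phi_0^{-1}$ has orthonormal rows, which gives $\Lambda=A_\star^\top A_\star$. In both cases $\mathbb R^o=\operatorname{range}A_\star\oplus\ker H$.

**An invariant subspace.** Consider the perturbations

$$\delta A=A_\star XM^\top P+X',\qquad V=\mu HA_\star X\mathcal P,$$

where $X\in\mathbb R^{d\times(n+m)}$ and the columns of $X'\in\mathbb R^{o\times n}$ lie in $\ker H$. This parametrization is injective, so they form a subspace of dimension $d(n+m)+(o-d)n=on+dm$.

Put $U=\Lambda X\mathcal P$. Since $\psi=(z-\hat w)\phi$,

$$\delta y=A_\star e+X'h,\qquad e=XM^\top Ph+\mu\,\mathcal T(U\phi).$$

Using $h=M\phi$ and $HX'=0$ in (11), we find that the subspace is invariant, with dynamics

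$$\dot X=-\mathbb E[e_0\phi_0^\top],\qquad \dot X'=-X'\,\mathbb E[h_0h_0^\top]P.$$

**Decay.** The two equations are decoupled. The matrix $X'$ decays because a product of two symmetric positive definite matrices has positive eigenvalues.

For $X$, note that $XM^\top P=\Lambda^{-1}U\mathcal P^{-1}M^\top P$. The blocks of $\mathcal P^{-1}M^\top P$ are $P^{-1}(W-\hat wI)^\top P$ and $B^\top P$, and both are bounded for $\sigma\le1$. By (14) and the positive definiteness of $\mathbb E[\phi_0\phi_0^\top]$,

$$\frac12\frac{d}{du}\operatorname{Tr}(X^\top\Lambda X\mathcal P)=-\mathbb E[e_0^\top U\phi_0]\le-(c\mu-c')|U|^2,$$

with $c,c'$ independent of $\sigma\le1$. For small $\sigma$, $\mu$ is large and $X$ decays exponentially. Section D.2 completes the proof. ∎

### D.5 Proof of Proposition 3.3

For scalar RFLO, $\Gamma=R^\top A_\star(I-\hat wW_\star)^{-1}$. Together with $n\ge d$, this gives item 1.

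For tBPTT, $\Gamma=\mathcal O_\tau^\top\mathcal O_\tau$. Rank $\min(d,\tau o)$ is attained when the outputs read disjoint shift registers of length at most $\tau$. Some minor of that size is therefore a nonzero polynomial in $(A_\star,W_\star)$, which gives item 2.

For $\widehat W=\operatorname{diag}(\hat w_i)$, row $i$ of $\Gamma$ is $R_{\cdot i}^\top A_\star(I-\hat w_iW_\star)^{-1}$. Let $\mathcal V_i$ be the row space of $A_\star(I-\hat w_iW_\star)^{-1}$, and take $j$ indices with distinct values $\hat w_i$. The corresponding polynomials $\prod_{l\ne i}(1-\hat w_l\lambda)$ form a basis of the polynomials of degree less than $j$. Multiplying on the right by the invertible matrix $\prod_l(I-\hat w_lW_\star)$ thus shows that

$$\dim\sum_i\mathcal V_i=\operatorname{rank}\mathcal O_j.$$

This proves item 3.

By minimality, $\operatorname{rank}\mathcal O_j$ increases strictly until it reaches $d$, so it is at least $j$ for $j\le d$. Rado's theorem (1942) states that finitely many subspaces have linearly independent representatives if and only if every $j$ of them span a space of dimension at least $j$. Applying it to $d$ indices with distinct values gives an $R$ with $r=d$. Some $d\times d$ minor of $\Gamma$ is then a nonzero polynomial in $R$, which proves item 4. ∎

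## Appendix E. Structure of RFLO Learning

### E.1 Proof of Theorem 3.4

For a finite sequence started from zero state and zero trace, $h_t=M\phi_t$ holds sample by sample. So (3) holds for arbitrary data, with $G$ the corresponding average of $\varepsilon_t\phi_t^\top$ over samples and times.

Let $G_j$ and $\eta_j$ be this matrix and the step size at iteration $j$. Starting from $\Theta_0=0$ and $\Sigma_0=0$, define

$$\Theta_{j+1}=\Theta_j-\eta_jG_j,\qquad \Sigma_{j+1}=\Sigma_j-\eta_jG_j\Theta_j^\top.$$

Then $M_j=M_0+R^\top\Theta_j$ and

$$A_{j+1}-A_j=-\eta_jG_j(M_0^\top+\Theta_j^\top R).$$

Summing over $j$ gives (4). In continuous time, the same computation gives (4) with $\dot\Theta=-G$ and $\dot\Sigma=\dot\Theta\Theta^\top$. Symmetrizing and integrating gives (5).

Since $\operatorname{rank}R=o$, the affine map $(\Theta,\Sigma)\mapsto\theta$ is injective. Equation (5) leaves exactly $\Theta$ and the antisymmetric part of $\Sigma$ free. This proves closedness and both dimension counts.

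For optimality, recall from (8) that $\mathbb E[\phi_0\phi_0^\top]$ is invertible near a stable reachable $\theta_0$. The target $y^\star_t=y_t-G\,\mathbb E[\phi_0\phi_0^\top]^{-1}\phi_t$ then produces any prescribed $G$. So $\Theta$ can follow any sufficiently short piecewise linear path.

A rectangular loop based at zero in the entries $\Theta_{i1},\Theta_{j1}$ adds its signed area to $\Sigma_{ij}$, subtracts it from $\Sigma_{ji}$, and leaves the other entries unchanged. A succession of such loops produces any small antisymmetric $\Sigma$. A final straight segment from zero to $\Theta$ adds $\frac12\Theta\Theta^\top$. This reaches every small pair satisfying (5). ∎

### E.2 Proof of Theorem 3.5

(a) Let $\mathcal M(\theta_0)$ be the set defined by (4) for discrete updates, or by (4)–(5) for the flow. If it contains a solution $\theta\in\mathcal Z_k$, then

$$M_0=M-R^\top\Theta,\qquad A_0=A-\Theta M_0^\top-\Sigma R.$$

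Thus $\theta_0$ is a polynomial function of $(\theta,\Theta,\Sigma)$. By Lemma B.1, it lies in a smooth image of a manifold of dimension

$$q_k+o(n+m)+\gamma=N-(m-o)(n-k)-m(d-o)+\gamma<N.$$

For almost every $\theta_0$, the closed set $\mathcal M(\theta_0)$ therefore contains no solution.

By (1), $L$ is a sum of nonnegative continuous functions and hence is lower semicontinuous. It therefore has a positive infimum on every compact subset of $\mathcal M(\theta_0)$. The closure of a bounded training run is such a subset.

(b) Here $\gamma=0$, so (a) applies. Discard also the null set on which $(W_0,R^\top)$ is not reachable, and write $\Theta=[Q,Q_b]$. Then

$$\det(zI-W)=\det(zI-W_0)-Q\operatorname{adj}(zI-W_0)R^\top$$

is an injective affine function of $Q$. The characteristic polynomials of stable $n\times n$ matrices have bounded coefficients. Hence $Q$ is bounded on the stable part of $\mathcal M(\theta_0)$.

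On that part, (4) and $\Sigma=\frac12|\Theta|^2$ give

$$AB=\tfrac12|R|^2|Q_b|^2Q_b+O(1+|Q_b|^2).$$

Since $L\ge\frac12|AB-A_\star B_\star|^2$, the stable points of $\mathcal M(\theta_0)$ with $L\le1$ form a bounded set. By the proof of (a), $L$ is bounded below by a positive constant on its closure. At all other stable points of $\mathcal M(\theta_0)$, $L>1$. ∎
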